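# Stable inversion of the likelihood ratio Haar transform for Poisson and other non-Gaussian signals: a sharp limit on the dynamic range

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood ratio Haar (LRH) transform is designed so that non-Gaussian data can be transformed, smoothed as if they were Gaussian, and transformed back. We ask whether the last step preserves the accuracy of the smoother. We consider the decimated transform in any one-parameter natural exponential family, with standard deviation $\sigma(\mu)$ at mean $\mu$, and signals of length $n$ with values in a compact interval $[a,b]$ of means. The inverse is Lipschitz in $\ell_2$, uniformly in $n$, if and only if the solution of $\sigma U''=2\sigma''U$, $U(a)=0$, $U'(a)=1$ has no zero in $(a,b]$. For chi-squared signals this always holds. For Poisson signals it holds exactly when $b/a<e^{2\pi}\approx535.5$. The Lipschitz constant grows polylogarithmically at the limit and at least polynomially beyond it. No stabilizer built from a fixed smooth function of adjacent local means has a wider range. In the Poisson case, every other power-divergence stabilizer, including Haar–Fisz, has a strictly narrower one. Below the Poisson limit, soft thresholding followed by inversion and clipping satisfies an oracle inequality. For large fixed $b/a$, it can miss that inequality by a factor of almost $n^{1/2}$.

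## 1 Introduction

Variance stabilization is a standard way of bringing wavelet methods to data whose noise level depends on the signal, such as photon counts and periodograms. The data are transformed so that the noise is roughly standard normal, a Gaussian smoother is applied, and the transformation is undone. For a pointwise transform, such as that of Anscombe (1948), the last step is harmless: on a compact range of means it increases errors by at most a constant factor.

Multiscale stabilizers act on Haar coefficients instead. The Haar–Fisz transform (Fryzlewicz and Nason, 2004) divides each coefficient by an estimate of its standard deviation. The LRH transform (Fryzlewicz, 2017) replaces it by the signed root of the likelihood ratio statistic that compares the two local means. Fryzlewicz (2017) proves that the Poisson and chi-squared LRH transforms are invertible, and proposes to combine them with an arbitrary Gaussian smoother.

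The inverse of such a transform works from coarse to fine scales, and it uses each reconstructed local mean to decode the next coefficient. An error made at a coarse scale therefore changes the meaning of all the coefficients below it. We ask whether these effects stay bounded as the number of scales grows.

The answer depends on the range of the signal. For every natural exponential family, we determine exactly the compact ranges on which the decimated LRH transform has a uniformly Lipschitz inverse. For Poisson signals, the largest intensity must be less than $e^{2\pi}$ times the smallest. The analysis also gives a new reason to use the likelihood ratio. Among the Poisson stabilizers obtained from the power-divergence statistics of Cressie and Read (1984), it is the only one that reaches $e^{2\pi}$. The Haar–Fisz transform is already unstable at a ratio of 341.

The risk bounds that we know of for Fisz and LRH methods, such as those in Fryzlewicz (2008, 2017), concern estimators that use the stabilized coefficients to threshold ordinary wavelet coefficients and then invert linearly. Kolaczyk and Nowak (2004) and Reynaud-Bouret and Rivoirard (2010) obtain risk bounds for Poisson estimators that need no stabilizing transform. Brown, Cai and Zhou (2010) analyse pointwise stabilization of binned data.

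Stability of nonlinear multiscale transforms has been studied in approximation theory, for example by Matei (2004) and Harizanov and Oswald (2010). There, a detail is added to a nonlinear prediction, and stability follows from contraction or joint spectral radius conditions. The closest work in harmonic analysis is that of Pereyra (1994), who relates the resolvent of a given dyadic paraproduct to a reverse Hölder condition on a product weight. The Jacobian of the inverse LRH transform is such a resolvent, up to a diagonal factor, with a symbol determined by the signal.

Our problem requires a bound for all signals in a given range and for perturbations of finite size. We use the Bellman function method (see Nazarov, Treil and Volberg, 1999) and a Sturm comparison argument. The main new step is Lemma A.1. It shows that, for the likelihood ratio, a differential equation derived from infinitesimal differences of local means controls differences of every size.

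Section 2 defines the transforms and derives this equation, and Section 3 solves it in examples. Section 4 states the stability theorem, Section 5 treats Haar–Fisz and the other power divergences, and Section 6 gives the consequences for smoothing. Section 7 discusses the scope of the results. The proofs are in the appendix.

## 2 General methodology

Fix a one-parameter natural exponential family with open interval of means $\mathcal M$ and variance function $V=\sigma^2$, which is smooth and positive on $\mathcal M$. Let $f''=1/V$, so that $f'$ is the natural parameter up to an additive constant. Throughout, $n=2^J$ with $J\ge1$, the points $a<b$ lie in $\mathcal M$, and $\|\cdot\|$ is the Euclidean norm. The positive constants $c,C,\kappa$ may depend on the family, the transform and $[a,b]$, but not on $n$ or the signal.

### 2.1 The transform and its inverse

For $x\in\mathcal M^n$, consider the block $\{(k-1)2^j+1,\dots,k2^j\}$, where $1\le j\le J$ and $1\le k\le2^{J-j}$. Write the means of $x$ over its left and right halves as $u=\mu+h$ and $v=\mu-h$. We call $(\mu,h)$ a *split*, and a *split in $[a,b]$* if $u,v\in[a,b]$. The Haar coefficient of the block is $d_{j,k}(x)=2^{j/2}h$. Its LRH coefficient is $g_{j,k}(x)=2^{j/2}\gamma(\mu,h)$, where

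$$
\gamma(\mu,h)=\operatorname{sign}(h)\{f(u)-2f(\mu)+f(v)\}^{1/2}
=h\left\{\int_{-1}^1\frac{1-|s|}{V(\mu+sh)}\,ds\right\}^{1/2}.\tag{1}
$$

The LRH transform $G(x)$ is the vector whose Haar detail coefficients are the $g_{j,k}(x)$ and whose smooth coefficient is $s_{J,1}=n^{1/2}\bar x$.

More generally, a *Haar stabilizer* is a smooth function $\gamma$ on the set of splits that is odd in $h$ and satisfies

$$
\gamma_h>0,\qquad \gamma_h(\mu,0)=1/\sigma(\mu).
$$

By the delta method, the last condition is what makes $2^{j/2}\gamma$ asymptotically standard normal on a long block of i.i.d. observations. The function (1) is a Haar stabilizer. Every Haar stabilizer defines a transform $G$ in the same way. This transform is injective, and its Jacobian is triangular and nonsingular in Haar coordinates.

Let $h=D(\mu,z)$ be the solution of $\gamma(\mu,h)=z$. Where there is no solution, define $D$ in any measurable way; the choice will not matter. Given $y\in\mathbb R^n$, we construct $G^{-1}(y)$ by starting from the overall mean $\bar y$ and splitting each block mean $\tilde\mu$ into

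$$
\tilde\mu\pm D\big(\tilde\mu,\,2^{-j/2}d_{j,k}(y)\big).
$$

Let $\Pi$ clip each coordinate to $[a,b]$. Define $K_n=K_n(a,b)$ and $\bar K_n=\bar K_n(a,b)$ as the smallest constants such that

$$
\begin{aligned}
\|x'-x\|&\le K_n\|G(x')-G(x)\| &&\text{for all }x,x'\in[a,b]^n,\\
\|\Pi G^{-1}(y)-x\|&\le\bar K_n\|y-G(x)\| &&\text{for all }x\in[a,b]^n,\ y\in\mathbb R^n.
\end{aligned}
$$

Then $1\le K_n\le\bar K_n$. In the second inequality, $y$ can be the output of any smoother.

### 2.2 Propagation of errors

Suppose that a block mean has a small error $\Delta$ and that the coefficient of the block is correct. To first order, the two halves inherit the errors $m_+\Delta$ and $m_-\Delta$, where

$$
m_\pm=1\pm r,\qquad r=-\gamma_\mu/\gamma_h.
$$

For the LRH transform and $h\neq0$, differentiating (1) gives

$$
m_+=2\,\frac{f'(\mu)-f'(v)}{f'(u)-f'(v)},\qquad m_-=2\,\frac{f'(u)-f'(\mu)}{f'(u)-f'(v)}.\tag{2}
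$$

The mean squared error is multiplied by $1+r^2\ge1$, so there is no contraction to exploit. We therefore weight the squared error by a function $W$ of the local mean. A split replaces $W(\mu)\Delta^2$ by $TW(\mu,h)\Delta^2$, where

$$
TW(\mu,h)=\tfrac12\{m_+^2W(\mu+h)+m_-^2W(\mu-h)\}.
$$

Every Haar stabilizer has $r=h\sigma'/\sigma+O(h^3)$. For smooth $W$, it follows that

$$
TW-W=\tfrac12h^2\{W''+4(\sigma'/\sigma)W'+2(\sigma'/\sigma)^2W\}+O(h^4).
$$

With $U=VW$ and $Q=\sigma''/\sigma$, this becomes

$$
TW(\mu,h)=W(\mu)+\frac{h^2}{2V(\mu)}(U''-2QU)(\mu)+O(h^4),\tag{3}
$$

uniformly on compact intervals. This leads to the *stability equation*

$$
U''=2QU.\tag{4}
$$

Let $U_a$ solve (4) with $U_a(a)=0$ and $U_a'(a)=1$. The *critical endpoint* $b^*(a)$ is the first zero of $U_a$ in $\mathcal M$ to the right of $a$. We set $b^*(a)=\infty$ if there is none.

## 3 Specific examples

### 3.1 The Poisson distribution

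Here $\sigma(\mu)=\mu^{1/2}$, and (4) reads $U''+U/(2\mu^2)=0$. Hence

$$
U_a(\mu)\propto\mu^{1/2}\sin\left(\tfrac12\log\frac\mu a\right),\qquad b^*(a)=e^{2\pi}a.
$$

### 3.2 The chi-squared distribution

For the scaled chi-squared family with any number of degrees of freedom, $\sigma$ is linear. Thus $U_a(\mu)=\mu-a$ and $b^*(a)=\infty$. More generally, $b^*(a)=\infty$ whenever $\sigma$ is convex, since $U_a$ is then convex for as long as it is positive.

### 3.3 Other distributions

The binomial and negative binomial families have $V(\mu)=\mu+\beta\mu^2$, which gives $Q=-1/(4V^2)$ and

$$
U_a\propto\sigma\sin\{(f'-f'(a))/2\}.
$$

So $b<b^*(a)$ exactly when the natural parameter varies by less than $2\pi$ over $[a,b]$. For success probabilities in $[p,1-p]$, this means $p>1/(1+e^\pi)\approx0.0414$.

For the power variance functions $V(\mu)=\mu^p$ with $p\ge1$, (4) is the Euler equation $2\mu^2U''=p(p-2)U$. If $p<1+2^{-1/2}$, then $b^*(a)/a=\exp\{2\pi(4p-2p^2-1)^{-1/2}\}$. Otherwise $b^*(a)=\infty$.

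## 4 Theoretical analysis of the inverse likelihood ratio Haar transform

**Theorem 4.1.** *Let $G$ be the LRH transform of a one-parameter natural exponential family, and let $[a,b]\subset\mathcal M$.*

1. *If $b<b^*(a)$, then $K_n\le\bar K_n\le C$.*
2. *If $b=b^*(a)$, then $c(\log n)^{1/6}\le K_n\le\bar K_n\le C(\log n)^2$.*
3. *If $b>b^*(a)$, then $K_n\ge n^\kappa$ for some $\kappa>0$.*

*The lower bounds in parts 2 and 3 hold for every Haar stabilizer. In all three cases, $\|G(x')-G(x)\|\le C\|x'-x\|$ for $x,x'\in[a,b]^n$.*

The LRH transform is therefore bi-Lipschitz on $[a,b]^n$, uniformly in $n$, exactly when $b<b^*(a)$. If any Haar stabilizer has a uniformly Lipschitz inverse on $[a,b]^n$, then so does the LRH transform.

Part 1 is deterministic and needs no smoothness or sparsity. Whenever the mean vector $x$ lies in $[a,b]^n$ and $b<b^*(a)$, an $\ell_2$ risk bound for any estimator of $G(x)$ passes to the back-transformed and clipped estimator of $x$, at the cost of a constant factor.

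## 5 Links with the Haar–Fisz transform and other power divergences

Equation (4) is the same for all Haar stabilizers, so small splits do not distinguish between them to leading order. Splits of finite size do. In the Poisson case, the signed root of the Cressie–Read statistic with index $\nu\in\mathbb R$ gives the Haar stabilizer

$$
\gamma_\nu(\mu,h)=\mu^{1/2}\psi_\nu(h/\mu),\qquad
\psi_\nu(w)=w\left\{\int_{-1}^1(1-|s|)(1+sw)^{\nu-1}\,ds\right\}^{1/2}.\tag{5}
$$

The index $\nu=0$ gives the LRH transform. The index $\nu=1$, Pearson's statistic, gives $h/\mu^{1/2}$ and hence the Haar–Fisz transform. The index $\nu=-2$, Neyman's statistic, replaces $\mu$ in this denominator by the harmonic mean of $u$ and $v$.

**Theorem 5.1.** *In the Poisson family, for every $\nu\ne0$ there is an $R_\nu<e^{2\pi}$ such that the transform defined by $\gamma_\nu$ has $K_n(a,b)\ge n^\kappa$, for some $\kappa>0$, whenever $b/a\ge R_\nu$. For the Haar–Fisz transform, one may take $R_1=341$.*

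Thus, for $341\le b/a<e^{2\pi}$, the inverse LRH transform is uniformly stable, while the inverse Haar–Fisz transform can amplify errors by a power of $n$. Fryzlewicz (2017, Section 5) shows that the LRH coefficient lies between the Fisz coefficient and its harmonic-mean version in magnitude. By Theorem 5.1, it has a strictly larger range of stability than either.

## 6 Consequences for smoothing

Let $X_i\sim\mathrm{Pois}(\lambda_i)$ be independent, with $\Lambda=(\lambda_1,\dots,\lambda_n)\in[a,b]^n$ and $a>0$. Let $G$ be the Poisson LRH transform, extended to zero counts by continuity. Let $\mathcal S$ soft-threshold the Haar detail coefficients at all scales, with threshold $t=C_0(\log n)^{1/2}$, and keep the smooth coefficient. Put

$$
\hat\Lambda=\Pi G^{-1}\big(\mathcal S(G(X))\big),\qquad
\mathcal R(\Lambda)=1+\sum_{j,k}\min\{d_{j,k}(\Lambda)^2,\log n\}.
$$

The quantity $\mathcal R(\Lambda)$ is the usual benchmark for thresholding in Gaussian noise (Donoho and Johnstone, 1994).

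**Theorem 6.1.** *Fix $C_0$ larger than a suitable absolute constant.*

1. *For all $0<a<b$ and $\Lambda\in[a,b]^n$, we have $E\|\mathcal S(G(X))-G(\Lambda)\|^2\le C\mathcal R(\Lambda)$.*
2. *If $b/a<e^{2\pi}$, then also $E\|\hat\Lambda-\Lambda\|^2\le C\mathcal R(\Lambda)$.*
3. *For every $\varepsilon>0$ there are a fixed interval $[a,b]$ and signals $\Lambda\in[a,b]^n$, with at most $\log_2n$ change-points and $\mathcal R(\Lambda)=O(\log^2n)$, such that*
$$
P\big(\|\hat\Lambda-\Lambda\|^2\ge n^{1/2-\varepsilon}\big)\to1.
$$

In part 3, the smoother has mean squared error $O(n^{-1}\log^2n)$ per coordinate in the transformed domain. After inversion, the error is at least $n^{-1/2-\varepsilon}$. The ordinary bias of soft thresholding is enough to trigger the instability.

## 7 Additional discussion

The lower bounds are worst-case and asymptotic. Our construction gives a small exponent $\kappa$ when $b$ is just above $b^*(a)$, so we do not claim an abrupt change at ordinary sample sizes. The constant $e^{2\pi}$ is sharp for a guarantee that covers every possible output of the smoother. We do not claim that soft thresholding first fails there. We have also not determined the exact growth rate at the critical endpoint, or the exact limit for Haar–Fisz.

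All results concern the decimated transform. They do not affect the smoother in Section 2.1 of Fryzlewicz (2017), which uses the LRH coefficients only to select Haar coefficients. When the dynamic range is large, they give a reason to prefer that form of the method to one that applies $G^{-1}$.

## Appendix A: Technical results

**Lemma A.1.** *Consider the LRH transform. Let $\varepsilon\ge0$, let $U>0$ solve $U''=(2Q-\varepsilon)U$ on $[a,b]$, and put $W=U/V$. There is a $c>0$, depending also on $U$, such that every split in $[a,b]$ satisfies*

$$
TW(\mu,h)\le W(\mu)-c\varepsilon h^2.
$$

**Proof.** Since $TW$ is even in $h$ and equals $W$ at $h=0$, we may assume $h>0$. For $p\in\{u,v\}$, define on $[v,u]$

$$
\Psi_p(x)=\frac{V(x)\{f'(x)-f'(p)\}^2}{|x-p|},\qquad\Psi_p(p)=0.
$$

This function is smooth on $[v,u]$ and comparable to $|x-p|$, uniformly over the splits.

Because $f''=\sigma^{-2}$, the function $\varphi=\sigma\cdot(f'-f'(p))$ satisfies $\varphi''=Q\varphi$. On $(v,u)$, put $\alpha=\varphi'/\varphi$ and $\beta=1/(x-p)$. Then $\alpha'=Q-\alpha^2$, $\beta'=-\beta^2$ and $\Psi_p'/\Psi_p=2\alpha-\beta$. Therefore

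$$
\frac{\Psi_p''}{\Psi_p}=(2\alpha-\beta)'+(2\alpha-\beta)^2=2Q+2(\alpha-\beta)^2\ge2Q.
$$

Now let

$$
F=U(u)\frac{\Psi_v}{\Psi_v(u)}+U(v)\frac{\Psi_u}{\Psi_u(v)}.
$$

Then $F''\ge2QF$, and $F=U$ at $u$ and $v$. Also $F\ge c$ on $[v,u]$, uniformly over the splits. By (2),

$$
\frac{\Psi_v(\mu)}{\Psi_v(u)}=\frac{m_+^2V(\mu)}{2V(u)},\qquad
\frac{\Psi_u(\mu)}{\Psi_u(v)}=\frac{m_-^2V(\mu)}{2V(v)},
$$

so $F(\mu)=V(\mu)\,TW(\mu,h)$.

The ratio $R=F/U$ equals 1 at both endpoints, and

$$
(U^2R')'=UF''-FU''\ge\varepsilon UF.
$$

In the variable $s(x)=\int_a^xU^{-2}$, this says $R_{ss}\ge\varepsilon U^3F\ge c\varepsilon$. Hence

$$
R(\mu)\le1-\tfrac12c\varepsilon\{s(u)-s(\mu)\}\{s(\mu)-s(v)\}\le1-c'\varepsilon h^2.
$$

Since $TW(\mu,h)=R(\mu)W(\mu)$, the lemma follows. ∎

**Lemma A.2.** *Consider any Haar stabilizer. Let $0<\delta\le1$ and $\tau\ge0$. Suppose that $W\in C^1[a,b]$ satisfies $\delta\le W\le A$, $|W'|\le A$ and*

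$$
TW(\mu,h)\le(1+\tau)W(\mu)-\delta h^2
$$

*for all splits in $[a,b]$. Then $\bar K_n^2\le C\delta^{-4}(1+\tau)^J$, where $C$ depends only on $\gamma,a,b,A$.*

**Proof.** Fix a split in $[a,b]$ and put $z=\gamma(\mu,h)$. If the reconstruction uses $(\mu+\Delta,z+\xi)$ in place of $(\mu,z)$, the errors in the two halves are

$$
\Delta_\pm=m_\pm\Delta\pm\rho,\qquad \rho=D(\mu+\Delta,z+\xi)-h-r\Delta.
$$

The function $D$ is smooth on the open set where its defining equation is solvable. The points $(\mu,z)$ under consideration form a compact subset of that set. As $D(\cdot,0)=0$, we have $|D_\mu|+|D_{\mu\mu}|\le C|z|$ on a neighbourhood of this subset. Moreover, $|z|\le C|h|$ and $r=D_\mu(\mu,z)$. So there is an $\eta_0\in(0,1]$ such that, for $|\Delta|,|\xi|\le\eta_0$,

$$
|\rho|\le C(|h|\Delta^2+|\xi|),\qquad |m_+W(u)-m_-W(v)|\le C|h|.
$$

Put $\eta=c_0\delta$, where $c_0\le\eta_0$ is a sufficiently small constant. For $|\Delta|,|\xi|\le\eta$, expanding the squares gives

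$$
\begin{aligned}
\tfrac12\{W(u)\Delta_+^2+W(v)\Delta_-^2\}
&\le TW(\mu,h)\Delta^2+C|h\Delta\rho|+A\rho^2\\
&\le\{(1+\tau)W(\mu)-\tfrac12\delta h^2\}\Delta^2+C\delta^{-1}(h^2\Delta^4+\xi^2)\\
&\le(1+\tau)W(\mu)\Delta^2+C\delta^{-1}\xi^2.
\end{aligned}
$$

Define $B(\mu,\Delta)=\min\{W(\mu)\Delta^2,\delta\eta^2\}$. We claim that, for all real $\Delta$ and $\xi$,

$$
\tfrac12\{B(u,\Delta_+)+B(v,\Delta_-)\}\le(1+\tau)B(\mu,\Delta)+C\delta^{-1}\xi^2.\tag{6}
$$

The left side is at most $\delta\eta^2$. So (6) holds, with $C\ge1$, if $|\xi|>\eta$ or $B(\mu,\Delta)=\delta\eta^2$. In the remaining case, $|\Delta|,|\xi|\le\eta$ and $B(\mu,\Delta)=W(\mu)\Delta^2$, and the preceding display applies.

Take $x\in[a,b]^n$ and $y\in\mathbb R^n$. Let $E_j$ be $2^j$ times the sum of $B(\mu,\Delta)$ over the blocks of length $2^j$, where $\mu$ and $\mu+\Delta$ are the block means of $x$ and $G^{-1}(y)$. Applying (6) with $\xi=2^{-j/2}d_{j,k}(y-G(x))$ gives

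$$
E_{j-1}\le(1+\tau)E_j+C\delta^{-1}\sum_kd_{j,k}(y-G(x))^2.
$$

Also $E_J\le An(\bar y-\bar x)^2$. Parseval's identity now yields

$$
E_0\le C\delta^{-1}(1+\tau)^J\|y-G(x)\|^2.
$$

Finally, $B(\mu,\Delta)\ge c_0^2\delta^3\min(\Delta^2,1)$, while the squared error of a coordinate after clipping is at most $\min\{\Delta^2,(b-a)^2\}$. ∎

For the lower bounds, a *splitting rule* consists of a finite set $S\subset[a,b]$ and numbers $h(\mu)\ge0$ with $\mu\pm h(\mu)\in S$ for each $\mu\in S$. It defines a positive linear operator $\mathsf TW(\mu)=TW(\mu,h(\mu))$ on functions on $S$.

**Lemma A.3.** *For any Haar stabilizer and any splitting rule, $K_n^2\ge\max_S\mathsf T^J1$. In particular, if $\mathsf TW\ge\varrho W$ for some $\varrho>0$ and some nonzero $W\ge0$, then $K_n^2\ge\varrho^J$.*

**Proof.** Build $x\in S^n$ from an overall mean $\mu\in S$ by applying the rule to every block. Vary the overall mean while keeping all $g_{j,k}$ fixed. The derivative of $x_i$ is the product of the multipliers $m_\pm$ along the path to $i$. The mean square of these products is $\mathsf T^J1(\mu)$, whereas the derivative of $G(x)$ is $(1,\dots,1)$.

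The inverse Jacobian of $G$ has norm at most $K_n$ on $(a,b)^n$, and by continuity on $[a,b]^n$. This proves the first claim. For the second, use $(\max W)\mathsf T^J1\ge\mathsf T^JW\ge\varrho^JW$ at a maximum point of $W$. ∎

The *grid rule* on $[a,b']$, with a step $h$ dividing $b'-a$, takes $S=\{a,a+h,\dots,b'\}$. It sets $h(\mu)=h$ at interior points and $h(\mu)=0$ at the endpoints.

Suppose that $U$ is continuous on $[a,b']$, is positive inside, and has simple zeros at both ends. Suppose also that $U''=(2Q+\varepsilon)U$, except possibly at one fixed point $\mu_0$ of the grid. Then $W=U/V$ is at least $ch$ at interior grid points, so (3) gives

$$
\mathsf TW\ge(1+\tfrac12\varepsilon h^2-Ch^3)W\tag{7}
$$

at every grid point other than $\mu_0$. Here $C$ does not depend on $h$.

**Lemma A.4.** *Consider any Haar stabilizer, and let $a<\mu_0<b$. Let $U$ be continuous on $[a,b]$, zero at the endpoints and positive inside, and let it solve (4) on each side of $\mu_0$. Put $W=U/V$. If $TW(\mu_0,h_0)>W(\mu_0)$ for some split $(\mu_0,h_0)$ in $[a,b]$, then $K_n(a,b')\ge n^\kappa$ for some $b'\in(a,b)$ and $\kappa>0$.*

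**Proof.** We may take $h_0>0$ and, by decreasing it slightly, assume $\mu_0\pm h_0\in(a,b)$. Move $\mu_0$ and $h_0$ slightly, and replace $b$ by a nearby $b'<b$, so that $\mu_0-a$, $h_0$ and $b'-a$ are rational.

Replace $U$ by the function that equals 1 at $\mu_0$, vanishes at $a$ and $b'$, and solves $U''=(2Q+\varepsilon)U$ on each side of $\mu_0$. Solutions depend continuously, in $C^1$, on these parameters. So positivity and the strict inequality at $\mu_0$ persist if the changes and $\varepsilon>0$ are small enough.

Take a fine grid on $[a,b']$ that contains $\mu_0$ and $\mu_0\pm h_0$. Use the grid rule, except that $h(\mu_0)=h_0$. By (7) and the inequality at $\mu_0$, we have $\mathsf TW>W$ at each of the finitely many interior points. Lemma A.3 applies with some $\varrho>1$. ∎

**Proof of Theorem 4.1.**

*Part 1.* Let $U$ solve $U''=(2Q-\varepsilon)U$ with $U(a)=\varepsilon$ and $U'(a)=1$. As $\varepsilon\downarrow0$, it tends to $U_a$ in $C^1[a,b]$. For small $\varepsilon$, it is therefore increasing near $a$ and positive on all of $[a,b]$. Fix such an $\varepsilon$. By Lemma A.1, we can apply Lemma A.2 with $\tau=0$ and a fixed $\delta$.

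*Part 2, upper bound.* Put $W_0=U_a/V$. Lemma A.1 on compact subintervals of $(a,b)$, together with continuity, gives $TW_0\le W_0$ for all splits in $[a,b]$. The zeros of $W_0$ are simple, and $|h|\le\min(\mu-a,b-\mu)$, so $h^2\le CW_0(\mu)$. Also $T1=1+r^2\le1+Ch^2$. Thus $W=W_0+\delta$ satisfies

$$
TW\le W+C\delta h^2\le(1+C'\delta)W-\delta h^2.
$$

Lemma A.2 with $\delta=1/J$ gives $\bar K_n^2\le CJ^4$.

*Part 2, lower bound.* Take any Haar stabilizer and the grid rule on $[a,b]$. By (7), $\mathsf TW_0\ge(1-Ch^3)W_0$. Let $\tilde U$ be any solution of $\tilde U''=2Q\tilde U+U_a$, and put $W_1=\tilde U/V$. For small $h$, (3) and the bound $W_0\ge ch$ give

$$
\mathsf TW_1\ge W_1+\tfrac14h^2W_0
$$

at interior grid points. This also holds at the endpoints. Iterating, we obtain

$$
(\max|W_1|)\,\mathsf T^J1\ge\mathsf T^JW_1\ge W_1+\tfrac14Jh^2(1-Ch^3)^JW_0.
$$

Choose $h=(b-a)/(2\lceil J^{1/3}\rceil)$ and evaluate at $(a+b)/2$. Lemma A.3 gives $K_n^2\ge cJ^{1/3}$ for large $J$. The remaining values of $J$ are covered by $K_n\ge1$.

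*Part 3.* Take any Haar stabilizer. The function $U_a$ changes sign at $b^*(a)<b$. For small $\varepsilon>0$, the solution of $U''=(2Q+\varepsilon)U$ with the same initial values therefore has its first zero to the right of $a$ at some $b'<b$. Fix a small grid step $h$ on $[a,b']$. By (7), Lemma A.3 applies with $\varrho=1+\varepsilon h^2/4$.

*The forward bound.* The function $\gamma(\mu,h)/h$ is smooth on the compact convex set of splits in $[a,b]$. Writing $y=x'-x$, and $\bar y_{j,k}$ for its block means, we get

$$
|g_{j,k}(x')-g_{j,k}(x)|\le C\big\{|d_{j,k}(y)|+|d_{j,k}(x)|\,|\bar y_{j,k}|\big\}.
$$

Parseval's identity handles the first term and the smooth coefficient. For the second term, we use the dyadic Carleson embedding theorem (see Pereyra, 2018). It states that if $\alpha_I\ge0$ and $\sum_{I\subseteq I_0}\alpha_I\le A|I_0|$ for every dyadic block $I_0$, then $\sum_I\alpha_I\bar y_I^2\le4A\|y\|^2$. By Parseval's identity on $I_0$, the numbers $d_{j,k}(x)^2$ satisfy this condition with $A=(b-a)^2$. ∎

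**Proof of Theorem 5.1.**

Put $w=h/\mu$. From (5),

$$
\psi_\nu(w)=w+\frac{(\nu-1)(\nu-2)}{24}w^3+O(w^5),\qquad r_\nu(w)=w-\frac{\psi_\nu(w)}{2\psi_\nu'(w)},
$$

and therefore

$$
r_\nu(w)-r_0(w)=\frac{\nu(\nu-3)}{24}w^3+O(w^5).\tag{8}
$$

The multipliers depend only on $w$. The lower bound of Lemma A.3 is thus unchanged by rescaling the interval, and we may take $a=1$. Let $b=e^{2\pi}$ and $W(x)=x^{-1/2}\sin(\frac12\log x)$. Since $K_n(a,b)$ is nondecreasing in $b$, Lemma A.4 shows that it is enough to find one split with $TW/W>1$.

Consider a split with $h>0$ in which one half has mean $p\in\{1,b\}$ and the other has mean $q$. Put $\ell_x=\frac12|\log(x/p)|$. Then

$$
W(x)=x^{-1/2}\sin\ell_x,\qquad |x-p|=2(xp)^{1/2}\sinh\ell_x.
$$

For $\nu=0$, the multiplier of the half with mean $q$ is $2\ell_\mu/\ell_q$, by (2). Using $|q-p|=2|\mu-p|$, we find

$$
\frac{TW(\mu,h)}{W(\mu)}=\frac{\omega(\ell_q)}{\omega(\ell_\mu)}=1+O(w^4),
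\qquad\text{where }\ \omega(\ell)=\frac{\sin\ell\,\sinh\ell}{\ell^2}=1+O(\ell^4).
$$

For general $\nu$, this ratio is multiplied by $\{(1\pm r_\nu)/(1\pm r_0)\}^2$, with the plus sign if $p=1$ and the minus sign if $p=b$. By (8), it becomes

$$
1\pm\frac{\nu(\nu-3)}{12}w^3+O(w^4).
$$

If $\nu\notin\{0,3\}$, one choice of endpoint makes this exceed 1 for small $w$.

For $\nu=3$, we have $\psi_3^2=w^2+w^4/6$. Take $(v,\mu,u)=(b/9,5b/9,b)$. Then $w=4/5$ and $m_-=257/455$, so

$$
\frac{TW}{W}=\frac12\left(\frac{257}{455}\right)^2\sqrt5\;\frac{\sin(\log3)}{\sin(\frac12\log\frac95)}>1.09.
$$

For the explicit Haar–Fisz bound, apply Lemma A.4 on $[1,341]$ with $\mu_0=173$ and $h_0=168$. The required $U$ exists because $173$ and $341/173$ are both less than $e^{2\pi}$. On $[1,173]$, the weight is proportional to the $W$ above, and it vanishes at 341. Since $r_1=w/2$, we have $m_-=89/173$, and

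$$
\frac{TW}{W}=\frac12\left(\frac{89}{173}\right)^2\sqrt{\frac{173}5}\;\frac{\sin(\frac12\log5)}{\sin(\frac12\log173)}>1.04.\qquad∎
$$

**Proof of Theorem 6.1.**

*Parts 1 and 2.* Let $S_1,S_2$ be the sums over the two halves of a block. Then $g_{j,k}=\Phi(S_1^{1/2},S_2^{1/2})$, where $\Phi$ is homogeneous of degree one and

$$
\Phi(\cos\phi,\sin\phi)=\psi_0(\cos2\phi).
$$

This function of $\phi$ is smooth on $(0,\pi/2)$. It is also $C^1$ at the endpoints, because its square

$$
2\log2+2\cos^2\phi\,\log\cos^2\phi+2\sin^2\phi\,\log\sin^2\phi
$$

is $C^1$ and nonzero there. Hence $\Phi$ is Lipschitz on the closed quadrant.

For $S\sim\mathrm{Pois}(\lambda)$, Chernoff's bound and the inequality $x\log(x/\lambda)-x+\lambda\ge(x^{1/2}-\lambda^{1/2})^2$ give $P(|S^{1/2}-\lambda^{1/2}|>s)\le2e^{-s^2}$. Thus $Z_{j,k}=g_{j,k}(X)-g_{j,k}(\Lambda)$ satisfies

$$
P(|Z_{j,k}|>s)\le4\exp(-s^2/L^2)\tag{9}
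$$

for an absolute constant $L$. Take $C_0\ge2^{1/2}L$.

The error of a soft-thresholded coefficient is at most

$$
\min\{|g_{j,k}(\Lambda)|,2t\}+(|Z_{j,k}|-t)_+.
$$

By (9), the second term has second moment at most $4L^2n^{-2}$. By (1), $g_{j,k}(\Lambda)^2\le d_{j,k}(\Lambda)^2/a$. The smooth coefficient is unbiased and has variance at most $b$. Summing proves part 1. Part 2 then follows from Theorem 4.1.

*Part 3: the signal.* Fix an integer $q\ge3$, and put

$$
\mu_i=1+2^{\,i\bmod q},\qquad v_i=2\mu_i-\mu_{i+1}\in\{1,2^q\},\qquad i\ge0.
$$

Let $\Lambda$ equal $v_i$ on $(n2^{-i-1},n2^{-i}]$ for $0\le i<J$, and let $\lambda_1=\mu_J$. Take $[a,b]=[1/2,2^q+1]$. The mean of $\Lambda$ over $[1,n2^{-i}]$ is $\mu_i$, and its only nonzero LRH coefficients are

$$
g_{J-i,1}(\Lambda)=(n2^{-i})^{1/2}z_i,\qquad z_i=\gamma(\mu_i,\mu_{i+1}-\mu_i)\ne0.
$$

There are at most $J$ change-points, and $\mathcal R(\Lambda)\le1+J\log n$.

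By (2), the multipliers along the leftmost path are

$$
m_i=\frac{2\log(\mu_i/v_i)}{\log(\mu_{i+1}/v_i)}\in(0,2).
$$

The product $m_0\cdots m_{q-2}$ telescopes to $2^{q-1}/\log_2(1+2^{q-1})\ge2^{q-1}/q$. Also $m_{q-1}\ge1/q$. The product over one period is therefore $2^{\alpha q}$, where $\alpha<1$ and $\alpha\to1$ as $q\to\infty$. Fix $q$ so that $\alpha>\max(1/2,1-\varepsilon)$. Then $M_i=m_0\cdots m_{i-1}$ is comparable to $2^{\alpha i}$.

Put $\beta_i=D_z(\mu_i,z_i)$, which is positive and periodic in $i$. The series

$$
\Sigma=\sum_{i\ge0}\frac{\beta_i\,2^{i/2}\operatorname{sign}(z_i)}{M_{i+1}}
$$

converges absolutely. We may assume that $\Sigma\neq0$. Indeed, if $\Sigma'$ is the same series for the shifted sequence $(\mu_{i+1})$, then $m_0\Sigma=\beta_0\operatorname{sign}(z_0)+2^{1/2}\Sigma'$. So $\Sigma$ and $\Sigma'$ cannot both vanish, and the shift changes neither $\alpha$ nor the required properties of $\Lambda$.

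*Part 3: the reconstruction.* Let $l=\lfloor J/2\rfloor$. By (9), a union bound and Markov's inequality, the following hold with probability tending to one:

$$
\max_{j,k}|Z_{j,k}|\le t,\qquad
n^{1/2}|\bar X-\mu_0|+\sum_{i<l}\frac{\beta_i2^{i/2}|Z_{J-i,1}|}{M_{i+1}}\le t^{1/2}.\tag{10}
$$

We work on this event and take $n$ large. For $i<l$, we have $|g_{J-i,1}(\Lambda)|\ge cn^{1/4}>2t$. Thresholding therefore replaces $z_i$ by $z_i+\xi_i$, where

$$
\xi_i=2^{i/2}n^{-1/2}\{Z_{J-i,1}-t\operatorname{sign}(z_i)\}.
$$

Put $e_i=tn^{-1/2}M_i$. Then $|\xi_i|\le Ce_i$, and $\sum_{i\le l}e_i\le Ctn^{(\alpha-1)/2}\to0$.

Let $\Delta_i$ be the error of the reconstructed mean over $[1,n2^{-i}]$, before clipping. As long as $\Delta_i$ is small, Taylor's theorem gives

$$
\Delta_{i+1}=m_i\Delta_i+\beta_i\xi_i+O(\Delta_i^2+\xi_i^2).
$$

In terms of $\zeta_i=\Delta_i/e_i$, this reads

$$
\zeta_{i+1}=\zeta_i+\frac{\beta_i2^{i/2}}{M_{i+1}}\left\{\frac{Z_{J-i,1}}t-\operatorname{sign}(z_i)\right\}+O\big(e_i(1+\zeta_i^2)\big).
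$$

The middle terms have a bounded absolute sum, $|\zeta_0|\le t^{-1/2}$, and $\sum_{i\le l}e_i\to0$. By induction, the $\zeta_i$ are uniformly bounded for $i\le l$, which also justifies each use of Taylor's theorem. By (10), both $\zeta_{l-1}$ and $\zeta_l$ equal $-\Sigma+o(1)$.

On the block $(n2^{-l},n2^{-l+1}]$, the signal is constant, so all coefficients within the block are thresholded to zero. The reconstruction is constant there, with error

$$
2\Delta_{l-1}-\Delta_l=-e_{l-1}\{(2-m_{l-1})\Sigma+o(1)\}.
$$

This error tends to zero, so clipping does not change it. By periodicity, $2-m_{l-1}$ is bounded away from zero. Consequently,

$$
\|\hat\Lambda-\Lambda\|^2\ge c\,n2^{-l}e_{l-1}^2\ge c'\,t^2n^{\alpha-1/2}\ge n^{1/2-\varepsilon}
$$

for large $n$. ∎
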